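# Sharp lower bounds for Foreground-Background queues with speed modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive in a Poisson stream at a server whose speed can be varied up to a fixed maximum. For a given offered load and a convex power function, we determine the infimum of the holding and energy cost over all job length distributions, and over all schedulers and speed rules that do not foresee arrivals. It is the value of a variational problem about records in a random sequence, and it is approached by Foreground-Background queues with many Coxian phases. The infimum for such queues with $k$ phases is also obtained. As an application, suppose that the power is $s^\alpha$, $\alpha>1$, and that the top speed, 1, must be used when $K$ or more jobs are present. As the load $\rho$ tends to 0, the least energy consumption is asymptotic to an explicit multiple of $\rho^{\alpha(1-(1-1/\alpha)^K)}$. Thus every increase of $K$ brings an unbounded gain, which no change of scheduler can replace.

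## 1 Introduction

A processor that slows down when it has little to do saves energy, but keeps its jobs for longer. Some of that delay can be recovered by good scheduling. It is natural to ask how much can be achieved by the two methods together.

Marin and Mitrani [7] solved a model that combines them. Jobs have one or two exponential phases, and first phases have preemptive priority over second ones. The speed is $s_n$ when $n<K$ jobs are present, and is at its maximum otherwise. The cost is a weighted sum of the average number of jobs and the average power. They found that this Foreground-Background (FB) policy performs well, and they approximated a three-phase version of it. They also concluded from their experiments that a single intermediate speed, $K=2$, captures nearly all the available saving.

One could try to lower the cost by adding phases, by adding speeds, by using a more elaborate speed rule, or by scheduling with exact knowledge of job lengths. Our aim is to find the limit of all these improvements at a given offered load. Throughout, arrivals are Poisson and cannot be foreseen, speeds are bounded and the power function is convex.

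The main result, Theorem 1, identifies that limit exactly. It is expressed by balance equations that contain loads and speeds, but no job lengths. With $k$ levels, the equations give the least cost of a $k$-phase FB queue. As $k$ grows, they give the least cost of any system whatsoever. These are infima over job length distributions, so a particular distribution may cost more.

Two consequences are worked out. The first concerns speed levels, when the load $\rho$ is a small fraction of the top speed. With quadratic power, the least energy consumption is of order $\rho$ for $K=1$, $\rho^{3/2}$ for $K=2$, $\rho^{7/4}$ for $K=3$, and so on. The two-phase model attains these orders, and no scheduler improves on them. So the observation that $K=2$ is enough does not extend to light loads. To come within a constant factor of the least energy, $K$ must grow like $\log\log(1/\rho)$.

The second consequence concerns phases. Suppose that quadratic power has a large weight $c$, and the top speed is never compulsory. Then the least cost of a $k$-phase FB queue exceeds the unavoidable $c\rho^2$ by an amount of order $c^{1/(2k+1)}$. Over all systems, the least excess is asymptotic to $\frac12\ln c$.

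### 1.1 Related literature

Optimal speeds for the M/M/1 queue were found by George and Harrison [4]. Their problem corresponds to the case $k=1$ below. Wierman, Andrew and Tang [11] treated Processor-Sharing queues. For quadratic power and unit weights, they gave the lower bound $\max(2\rho,\rho^2)$.

The strongest bound for general schedulers with speed scaling that we know of is due to Khanna [6]. It equals $2\rho$ for $\rho\le1$ and $\rho^2+1$ for $\rho\ge1$, and holds even when arrivals are foreseen. Neither bound counts jobs that are waiting. After rescaling, our Theorem 3 shows that the best possible bound without foresight is $\rho^2+(1+o(1))\ln\rho$, when $\rho\to\infty$ and the top speed is a fixed multiple of $\rho$. For $k=1$, that theorem is a form of the square-root law of Berry and Gallager [1].

At constant speed, Shortest-Remaining-Processing-Time (SRPT) minimizes the number of jobs present at every instant, for every arrival sequence (Schrage [9], Smith [10]). We use this fact. The steady state under SRPT was described by Schassberger [8]. Wierman, Harchol-Balter and Osogami [12] showed that at unit speed the average number of jobs is at least $-\ln(1-\rho)$. That bound is recovered in Section 5.

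Our balance equations are related to the product form for preemptive Last-Come-First-Served queues (Kelly [5]). The construction that approaches the bound uses separation of time scales, a classical idea (Courtois [3]). Comparisons between sums of geometric variables, like the one in Section 5, were studied by Boland, El-Neweihi and Proschan [2].

### 1.2 Structure of the paper

Section 2 defines the model and states the main theorem, which is proved in Section 3 and the Appendix. Speed levels are the subject of Section 4, and nearly constant speeds that of Section 5. Some numerical values and conclusions follow.

## 2 The model

Jobs arrive at rate $\lambda$ into an initially empty system. Their lengths are i.i.d. copies of a positive random variable $S$, and the offered load is $\rho=\lambda E S$. The top speed is $v$, with $\rho<v<\infty$.

A *policy* chooses the total rate $s(t)\in[0,v]$ at which work is done, and divides it among the $N(t)$ jobs present. That rate is 0 in an empty system, since a positive idling speed would only add to the cost. Preemption is free. The policy may use the past, the lengths of jobs that have arrived, and independent randomization. It has no information about future arrivals.

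A threshold $K\in\{1,2,\ldots,\infty\}$ is given, and we require $s(t)=v$ whenever $N(t)\ge K$. The choice $K=\infty$ imposes no restriction.

A system is *stable* if the law of $(N(t),s(t))$, averaged over $0\le t\le\tau$, converges weakly as $\tau\to\infty$ to the law of a pair $(N,s)$, with $N$ finite and $Es=\rho$. Its cost is
$$C=Eh(N)+E\psi(s). \tag{1}$$
Here $h\ge0$ is nondecreasing with bounded increments, and $\psi\ge0$ is continuous, nondecreasing and convex. The cost in [7] has $h(n)=c_1n$ and $\psi(s)=c_2s^\alpha$. We write $L=EN$.

In an *FB system*, job lengths are Coxian. A job starts in phase 1. Phase $i$ has an exponential length with mean $1/\nu_i$, after which the job proceeds to phase $i+1$ with some fixed probability, and otherwise leaves. Lower-numbered phases have preemptive priority. The speed may depend in any way on the history of the numbers of jobs in each phase, and may be randomized. The lengths of unfinished phases are not known. We denote by $\rho_i$ the load offered by phase $i$.

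### 2.1 Record systems

Take positive numbers $\rho_1,\ldots,\rho_k$ with sum $\rho$, and let $\sigma_i=\rho_1+\cdots+\rho_i$, with $\sigma_0=0$. For a vector $x$ of $k$ nonnegative integers, let $|x|=\sum x_i$ and
$$R_ix=(0,\ldots,0,\,x_i+1,\,x_{i+1},\ldots,x_k).$$
Thus $R_i$ adds an entry at level $i$ and erases all lower entries. If a sequence of these maps is applied to 0, the result counts the terms that are not exceeded by any later term. These are the weak records of the sequence read backwards.

For $x\ne0$, let $i(x)$ be the lowest occupied level. Write $e_i$ for the $i$th unit vector and $x_{\ge i}=(x_i,\ldots,x_k)$. For a measure $\pi$ on vectors, define
$$(\pi A)(x)=\sum_{i=1}^k\rho_i\,\pi\{y:R_iy=x\}.$$
This vanishes at $x=0$. Otherwise only the term $i=i(x)$ contributes. The operator $A$ multiplies total mass by $\rho$.

A *record system* with $k$ levels is a choice of loads, together with a random vector $Y$ of law $\pi$ and a random speed $s\in[0,v]$, such that $s=v$ when $|Y|\ge K$, and
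$$E[s;\,Y=x]=(\pi A)(x)\quad\text{for all }x. \tag{2}$$
Summing over $x$ gives $Es=\rho$. The cost of the record system is $Eh(|Y|)+E\psi(s)$. Let $V_k$ be the infimum of the costs of record systems with at most $k$ levels, and let $V=\inf_kV_k$.

**Theorem 1.** *Fix $\rho$, $v$, $K$, $h$ and $\psi$ as above.*

*(a) The infimum of $C$ over all stable FB systems with load $\rho$ and at most $k$ phases is $V_k$. It is approached with speeds that depend only on the current numbers of jobs in each phase.*

*(b) The infimum of $C$ over all stable systems with load $\rho$, with any job length distribution and any policy, is $V$.*

### 2.2 Solving the balance equations

Suppose that the speed is a function $s(x)$, positive for $x\ne0$. Order the vectors lexicographically, with the last coordinate most significant. This is a well-ordering in which $y$ precedes $R_iy$. Hence the recurrence
$$\omega(0)=1,\qquad \omega(x)=\frac{(\omega A)(x)}{s(x)}\quad(x\ne0) \tag{3}$$
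defines $\omega$, possibly with infinite values. By induction along that order, (2) has at most one normalized solution. It exists when $\omega$ is summable, and is then proportional to $\omega$.

For a constant speed $w>\rho$, let $\pi_w$ be the law under which the coordinates are independent and
$$P(Y_i\ge j)=\Big(\frac{\rho_i}{w-\sigma_{i-1}}\Big)^j .$$
Under this law, the levels below $i$ are empty with probability $(w-\sigma_{i-1})/w$. Direct substitution then gives
$$w\pi_w=(w-\rho)\delta_0+\pi_wA, \tag{4}$$
where $\delta_0$ is the unit mass at 0. In particular, $\pi_v$, with speed $v$ in every nonzero state, is a record system of finite cost.

## 3 The exact bound

The lower bounds are obtained by attaching a vector, called a *tag*, to each piece of work when it arrives. Let $Y(t)$ be the tag of the work at the head of the service order, with $Y(t)=0$ in an empty system. The tags will be chosen so that $|Y(t)|\le N(t)$.

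The time-averaged laws of $(Y(t),N(t),s(t))$ are then tight. Let $(Y,N,s)$ be a limit along a sequence of horizons $\tau$. It satisfies $|Y|\le N$, and $s=v$ when $|Y|\ge K$. By stability, the expected unfinished work at time $\tau$ is $\rho\tau-E\int_0^\tau s(t)dt=o(\tau)$. Therefore, along that sequence,
$$E[s;\,Y=x]=\lim\frac1\tau E[\text{work with tag $x$ arriving in }[0,\tau]]. \tag{5}$$

### 3.1 Foreground-Background systems

Let $X(t)$ be the vector of the numbers of jobs in each phase. Since phases are exponential, the order of service within a phase does not affect the law of $(X(t),s(t))$. We choose to give preemptive priority, within each phase, to the job that entered the system last.

When a job arrives at time $t$, give the work in its phase $i$ the tag $R_iY(t-)$. We claim that $Y(t)\le X(t)$ in every coordinate, at all times.

Suppose that this holds just before a job arrives at $t$. The jobs that it finds in phases $i,i+1,\ldots$ receive no service while it is in phases $1,\ldots,i$. Hence, at any time $t'$ when it is in phase $i$,
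$$X(t')\ge R_iX(t-)\ge R_iY(t-).$$
The claim follows by induction over arrivals.

The work in phase $i$ of a new job, taken as 0 if that phase is not reached, has mean $\rho_i/\lambda$ and is independent of the past. As arrivals are Poisson, the expectation on the right of (5) equals
$$\sum_i\rho_i\int_0^\tau P(R_iY(t)=x)\,dt.$$
So $(Y,s)$ satisfies (2). It is a record system with $|Y|\le N$, which proves $C\ge V_k$.

### 3.2 Arbitrary job lengths and policies

Take any stable system with $C<\infty$. Run SRPT on the same arrivals, with the same speed $s(t)$. If time is measured by the amount of work done, the optimality of SRPT [9, 10] shows that it holds at most $N(t)$ jobs.

Let $z_1\ge\cdots\ge z_n>0$ be the remaining lengths under SRPT. Draw them as columns, column $j$ consisting of the points at heights $0<u\le z_j$. Service removes points from the top of the last column. An arrival of length $S$ adds one point at each height $u\le S$, in column $1+\#\{j:z_j\ge u\}$. Existing points stay where they are. Consequently:

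> While a point in column $j$ is present, columns $1,\ldots,j-1$ can only grow.

Fix $k$, and choose $0=r_0<r_1<\cdots<r_k=\infty$ such that
$$\lambda\int_{r_{i-1}}^{r_i}P(S\ge u)\,du=\rho/k=:\rho_i .$$
Consider a point added at time $t$, at a height in $(r_{i-1},r_i]$, and let $y=Y(t-)$. Its tag is $R_iy$ if $y_i=0$, and is 0 otherwise. All tags then lie in $\{0,1\}^k$, and $Y(t)$ is the tag of the top point of the last column. We claim that at all times
$$\sum_{m\ge l}Y_m(t)\le\#\{j:z_j(t)>r_{l-1}\},\qquad l=1,\ldots,k. \tag{6}$$

Again use induction over arrivals. There is nothing to prove for the tag 0. Consider a point with tag $R_iy$, placed in column $j$, and assume (6) just before its arrival. All columns that were then higher than $r_i$ are among the first $j-1$, so they are still at least as high when the point reaches the head of the order. This gives (6) for $l>i$.

For $l\le i$, the left side of (6) is $1+\sum_{m>i}y_m$, which is at most $j$. All $j$ columns are higher than $r_{i-1}$, so (6) holds in this case too. Taking $l=1$ gives $|Y(t)|\le N(t)$.

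Work at heights in $(r_{i-1},r_i]$ arrives at rate $\rho_i$, whatever the state. Hence (5) shows that (2) holds for every nonzero $x\in\{0,1\}^k$. It remains to repair the other equations.

Set the speed to 0 on the event $Y=0$. This settles the equation at 0 and does not increase the cost. Let $\pi$ be the law of $Y$, let $d$ be the restriction of $\pi A$ to vectors outside $\{0,1\}^k$, and put
$$\pi^+=\sum_{t\ge0}v^{-t-1}\,dA^t,\qquad\text{so that}\qquad v\pi^+=d+\pi^+A.$$
Add the measure $\pi^+$, with speed $v$, to the law of $(Y,s)$. The sum satisfies all of (2). Its mass is at least 1, so normalizing it does not increase the cost.

From a vector $y\in\{0,1\}^k$, exactly $|y|$ of the maps $R_i$ lead outside $\{0,1\}^k$. Each map adds at most one entry. Since $|Y|\le\min(N,k)$ and $h$ has bounded increments, the cost of $\pi^+$ is at most
$$\sum_{t\ge0}\Big(\frac\rho v\Big)^{t+1}E\Big[\frac{|Y|}{k}\big(h(|Y|+1+t)+\psi(v)\big)\Big]\le D\,E\big[\min(1,N/k)\,(1+h(N))\big],$$
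where $D$ does not depend on $k$. The right side tends to 0 as $k\to\infty$, by dominated convergence. Thus $V_k\le C+o(1)$, and $C\ge V$.

### 3.3 Approaching the bound

We now show that the cost of any record system with $k$ levels and finite cost is a limit of costs of $k$-phase FB systems. This will complete both parts of Theorem 1.

Equations (2) are linear in the law of $(Y,s)$. We may therefore mix the given system with a small proportion of $\pi_v$, changing its cost arbitrarily little. Next, replace $s$ by $s(x)=E[s\mid Y=x]$. By convexity this does not increase the cost, and now $s(x)>0$ for all $x\ne0$.

For an integer $M\ge1$, raise the speed to $v$ in all states with $|x|\ge M$. By induction along the well-ordering and monotone convergence, the resulting weights (3) increase to the original weights as $M\to\infty$. The costs converge by dominated convergence. So we may also assume that $s(x)=v$ for $|x|\ge M$.

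For small $\eta>0$, construct an FB system with $\lambda=1$, in which a job proceeds from phase $i<k$ to the next with probability $\eta$, and
$$\nu_i=\eta^{i-1}/\rho_i .$$
Phase $i$ then offers load $\rho_i$. Use speed $s(x)$ in state $x$.

**Lemma.** *For all sufficiently small $\eta$, this Markov process is ergodic. There is a $\theta>0$ such that the steady-state expectations $Ee^{\theta X_i}$ are bounded uniformly in those $\eta$.*

The proof is deferred to the Appendix.

The system is stable. Indeed, phase $i$ is completed at rate $\eta^{i-1}$ in the steady state, so that $E[s;\,i(X)=i]=\rho_i$. By the Lemma, the steady-state laws are tight and $h(|X|)$ is uniformly integrable. In view of the uniqueness in Section 2.2, it is enough to show that every limit law $\pi$, as $\eta\to0$, satisfies (2).

Fix $x\ne0$. Put $i=i(x)$ and $z=x-e_i$, and balance the flows into and out of the set
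$$\{y:\ y_i<x_i,\ \ y_j=x_j\text{ for }j>i\}.$$
Transitions that change a coordinate above $i$ have total rate $O(\eta^i)$. Apart from those, the set is entered only by a departure from state $x$. It is left only when a job joins phase $i$ in a state with $y_{\ge i}=z_{\ge i}$.

Divide by $\eta^{i-1}$ and let $\eta\to0$. For $i=1$ the result is $s(x)\pi(x)/\rho_1=\pi(z)$, which is (2). For $i>1$ it is
$$\frac{s(x)\pi(x)}{\rho_i}=\frac1{\rho_{i-1}}\sum_{y:\ i(y)=i-1,\ y_{\ge i}=z_{\ge i}}s(y)\pi(y).$$
By induction on $i$, equation (2) applies to each term of the sum. Summing over $y_{i-1}\ge1$ reduces the right side to $\pi\{y:y_{\ge i}=z_{\ge i}\}$. That is (2) at $x$, and Theorem 1 is proved. ∎

## 4 The number of speed levels

In this section $v=1$, $K$ is finite and $\alpha>1$. Let $\mathcal E_K(\rho)$ be the infimum of $Es^\alpha$ over all stable systems with load $\rho$ and threshold $K$. Define
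$$\beta=1-\frac1\alpha,\qquad \kappa=\alpha(\alpha-1)^{-\beta},\qquad a_K=\alpha(1-\beta^K),$$
$$B_1=1,\qquad B_{K+1}=\frac{\kappa B_K^\beta}{a_{K+1}} .$$

**Theorem 2.**

*(a) For all $K$ and all $\rho<1$, $\ \mathcal E_K(\rho)\ge(2\alpha)^{-\alpha}\rho^{a_K}$.*

*(b) For fixed $K$, $\ \mathcal E_K(\rho)\sim B_K\,\rho^{a_K}$ as $\rho\to0$.*

*(c) In the two-phase model of [7], let the probability of a second phase be $q<1$, and suppose that $r=\lambda/\min(\nu_1(1-q),\nu_2)<2^{-\alpha}$. Then the speeds*
$$s_0=0,\qquad s_n=2r^{1-\beta^{K-n}}\quad(0<n<K),\qquad s_K=1$$
*give $Es^\alpha\le2^{\alpha+1}r^{a_K}$ and $L\le2$.*

For $0\le n<K$, put $F_n(u)=B_{K-n}u^{a_{K-n}}$. Since $a_1=1$ and $a_{m+1}=1+\beta a_m$, we have
$$F_{K-1}(u)=u,\qquad F_{n-1}'=\kappa F_n^\beta\quad(0<n<K).$$
We shall also use the inequality
$$\kappa sF^\beta\le s^\alpha+F\qquad(s,F\ge0), \tag{7}$$
which is an equality when $s^\alpha=F/(\alpha-1)$. In particular, $\kappa=\min_{s>0}(s^\alpha+1)/s$ lies in $[1,2]$. As $a_K<\alpha$, induction gives $B_K\ge\alpha^{-\alpha}$.

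### 4.1 Lower bounds

By Theorem 1 with $h=0$, it is enough to consider a record system. Write $\mathcal E=Es^\alpha$. List the entries of $Y$ from the highest level to the lowest, and put $U_n=\sigma_i$ if the $n$th entry is at level $i$. Set $U_0=\rho$, and $U_n=0$ for $n>|Y|$.

If $\sigma_i\le U_{n-1}$, then $R_iY$ has at least $n$ entries, and the $n$th is at level $i$ or higher. If also $\sigma_i>U_n$, it has exactly $n$ entries. For any nondecreasing $\phi\ge0$ we have $\rho_i\phi(\sigma_i)\ge\int_{\sigma_{i-1}}^{\sigma_i}\phi$. So (2) implies
$$E[s\phi(U_n);\,|Y|\ge n]\ge E\int_0^{U_{n-1}}\phi(u)\,du, \tag{8}$$
$$E[s\phi(U_n);\,|Y|=n]\ge E\int_{U_n}^{U_{n-1}}\phi(u)\,du. \tag{9}$$

Let $M_n=EF_n(U_n)$, so that $M_0=B_K\rho^{a_K}$. The speed is 1 when $|Y|\ge K$. Hence (8), with $n=K$ and $\phi=1$, gives
$$M_{K-1}\le E[s^\alpha;\,|Y|\ge K]\le\mathcal E. \tag{10}$$
For $0<n<K$, take $\phi=\kappa F_n^\beta$ in (8) and apply Hölder's inequality. The result is $M_{n-1}\le\kappa\,\mathcal E^{1/\alpha}M_n^\beta$. Downward induction yields
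$$M_n\le\kappa^\alpha\mathcal E,\qquad 0\le n<K. \tag{11}$$
The case $n=0$ proves (a).

To obtain the exact constant, use the same $\phi$ in (9), together with (7):
$$E[s^\alpha;\,|Y|=n]\ge M_{n-1}-M_n-EF_{n-1}(U_n),\qquad 0<n<K.$$
Adding these inequalities and the first one in (10), we get
$$\mathcal E\ge M_0-\sum_{n=1}^{K-1}EF_{n-1}(U_n).$$
The exponent of $F_{n-1}$ is larger than that of $F_n$. Therefore $F_{n-1}/F_n\to0$ uniformly on $(0,\rho]$ as $\rho\to0$. By (11), the last sum is $o(1)\mathcal E$, uniformly over record systems. This proves the lower bound in (b).

### 4.2 Matching constructions

Take $k$ levels with equal loads, and define discrete versions of the functions $F_n$:
$$G_{K-1}(i)=\sigma_i,\qquad G_{n-1}(i)=\kappa\sum_{j\le i}\rho_jG_n(j)^\beta .$$
For $0<|x|=n<K$, let $s(x)^\alpha=G_n(i(x))/(\alpha-1)$. For $|x|\ge K$, let $s(x)=1$.

Each $G_n(i)$ is a positive constant times $\rho^{a_{K-n}}$, and $1\le a_{K-n}<\alpha$. So for fixed $k$ and small $\rho$ the speeds are at most 1, and $\varepsilon=\rho/\min_{x\ne0}s(x)$ tends to 0 with $\rho$. Iterating (3) shows that $\omega$ has total mass between 1 and $1/(1-\varepsilon)$.

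For $x\ne0$, put $i=i(x)$, $z=x-e_i$ and $W=\omega\{y:y_{\ge i}=z_{\ge i}\}$. By (3), the sum of $s(y)\omega(y)$ over the vectors $y\ne z$ in this set is $\sigma_{i-1}W$. Thus $W\le\omega(z)+\varepsilon W$, and
$$s(x)\omega(x)=\rho_iW\le\frac{\rho_i\,\omega(x-e_i)}{1-\varepsilon}. \tag{12}$$

Let $J_n=\sum_{|x|=n}\omega(x)G_n(i(x))$ for $0<n<K$, and $J_0=G_0(k)$. Equality holds in (7) for our speeds, so (12) gives
$$\sum_{|x|=n}\omega(x)s(x)^\alpha+J_n\le\frac{J_{n-1}}{1-\varepsilon},\qquad 0<n<K.$$
Also by (12), the states with $|x|=K$ have total weight at most $J_{K-1}/(1-\varepsilon)$. Each further increase of $|x|$ multiplies that weight by at most $\rho/(1-\varepsilon)$. Altogether,
$$Es^\alpha\le(1-\varepsilon-\rho)^{-K}G_0(k).$$
The ratio $G_0(k)/\rho^{a_K}$ does not depend on $\rho$. It is an iterated Riemann sum for $F_0(1)=B_K$. Letting first $\rho\to0$ and then $k\to\infty$, and applying Theorem 1, completes (b).

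For (c), the stated speeds are increasing, and $\rho\le r<1$, so the process is ergodic [7]. Let $p_n$ be the probability of $n$ jobs, and put $s_n=1$ for $n>K$. The departure rate with $n$ jobs present is at least $s_n\lambda/r$. Balancing the flows between $n-1$ and $n$ jobs gives
$$p_n\le\frac r{s_n}\,p_{n-1}\le\frac12\,p_{n-1}.$$
Hence $L\le2$. For $1\le n\le K$, the same inequalities give $p_n\le2^{1-n}r^{\alpha(\beta^{K-n}-\beta^K)}$. It follows that $p_ns_n^\alpha\le2^{\alpha+1-n}r^{a_K}$ for all $n\ge1$. Summing completes the proof. ∎

### 4.3 Consequences for the two-phase model

Fix $\nu_1$, $\nu_2$ and $q<1$, so that $r$ is a fixed multiple of $\rho$. Take the cost coefficients $c_1=1$ and $c_2=\rho^{-\alpha}$. Let $C_K$ be the cost of the model in [7] with optimally chosen speeds. By (a) and (c), for small $\rho$,
$$C_K=\Theta\big(\rho^{-\alpha\beta^K}\big),$$
with constants independent of $K$. Therefore $C_K/C_{K+1}$ is of order $\rho^{-\beta^K}$, which is unbounded for every $K$. Moreover, $C_K$ stays within a constant factor of $\inf_KC_K$ if and only if
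$$K\ge\frac{\ln\ln(1/\rho)}{\ln(1/\beta)}-O(1).$$
By (a), no other scheduler or job length distribution reduces this requirement.

The lower bound concerns the threshold at which the top speed becomes compulsory. In the model solved in [7], that is also the number of nonzero speeds. We make no claim about the number of distinct speeds needed when the thresholds may be spaced apart.

## 5 Nearly constant speeds

When energy is expensive, a good policy keeps the speed close to $\rho$. The following inequality shows how many jobs it must then hold.

For $w>\rho$, let $b=-\ln(1-\rho/w)$. Let $Z_k$ be the sum of $k$ independent geometric variables on $\{0,1,\ldots\}$, each with mean $e^{b/k}-1$. Let $Z_\infty$ be Poisson with mean $b$.

**Proposition.** *Every stable FB system with at most $k$ phases satisfies, for all $w>\rho$ and $n\ge0$,*
$$P(N\le n)\le\Big(1+\frac{E(s-w)^+}{w-\rho}\Big)P(Z_k\le n). \tag{13}$$
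*Every stable system satisfies (13) with $k=\infty$.*

*Proof.* Consider first a record system, and let $g(x)=E[(w-s)^+;\,Y=x]$. The mass of $g$ is $w-\rho+E(s-w)^+$. By (2), $w\pi\le g+\pi A$. Iterating this inequality and (4), we obtain
$$\pi\le\sum_{t\ge0}w^{-t-1}gA^t,\qquad \pi_w=(w-\rho)\sum_{t\ge0}w^{-t-1}\delta_0A^t .$$
The maps $R_i$ preserve the coordinatewise order. So moving all the mass of $g$ to 0 can only increase the mass that $gA^t$ gives to $\{|x|\le n\}$. This proves (13) with $|Y|$ in place of $N$, and $\pi_w\{|x|\le n\}$ in place of $P(Z_k\le n)$.

Under $\pi_w$, write $P(Y_i=0)=e^{-b_i}$, with $b_i=0$ for any missing levels. Then $\sum b_i=b$. The geometric variable $Y_i$ is compound Poisson, and its mean number of jumps of size at least $m\ge1$ is
$$\sum_{j\ge m}\frac{(1-e^{-b_i})^j}{j}=\int_0^{b_i}(1-e^{-t})^{m-1}dt .$$
This is convex in $b_i$, and equals $b_i$ for $m=1$. Thus the total number of jumps in $|Y|$ is Poisson with mean $b$, and their sizes are stochastically smallest when every $b_i=b/k$. So $|Y|$ under $\pi_w$ dominates $Z_k$, which dominates $Z_\infty$.

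Finally, put $p=P(Z_k\le n)$, let $h$ be the indicator of $(n,\infty)$, and let $\psi(s)=p(s-w)^+/(w-\rho)$. We have shown that every record system with at most $k$ levels costs at least $1-p$. By Theorem 1, so does every system in the statement. That is (13). ∎

Taking $w=v$ gives, for FB systems with at most $k$ phases,
$$L\ge k\big[(1-\rho/v)^{-1/k}-1\big]. \tag{14}$$
This cannot be improved, by Theorem 1 applied to $\pi_v$ with equal $b_i$. The case $k=\infty$ of (13) gives the bound of [12].

**Theorem 3.** *Let $K=\infty$ and $C=L+cEs^2$, with $\rho$ and $v$ fixed. As $c\to\infty$,*
$$V_k-c\rho^2=\Theta\big(c^{1/(2k+1)}\big)\ \text{ for each fixed }k,\qquad V-c\rho^2\sim\tfrac12\ln c .$$

*Proof.* We have $C-c\rho^2=L+c\operatorname{Var}s$. Take $t>0$ and $w=\rho(1+t)$, so that $b=\ln(1+1/t)$. If $\operatorname{Var}s>\rho^2t^2$, the excess cost is at least $c\rho^2t^2$. Otherwise, the inequality $(s-w)^+\le(s-\rho)^2/(4\rho t)$ and (13) give
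$$P(N\le n)\le\tfrac54P(Z_k\le n).$$

For finite $k$, this makes $L$ at least $3/8$ of the median of $Z_k$, which is of order $t^{-1/k}$. Choose $t=c^{-k/(2k+1)}$. For $k=\infty$, the concentration of the Poisson law gives $L\ge(1-o(1))\ln(1/t)$. Choose $t^2=\ln c/(c\rho^2)$. This proves both lower bounds.

For the upper bounds, take $0<\varepsilon<1-\rho/v$, and a random integer $H$ and speed $s$ given by
$$P(H=j)=\binom{j+2}{2}\varepsilon^3(1-\varepsilon)^j\quad(j\ge0),\qquad s=\frac{\rho H}{(1-\varepsilon)(H+2)} .$$
Then $s\le v$ and $E[s;\,H=j]=\rho P(H=j-1)$. Let $Y=R_{I_H}\cdots R_{I_1}0$, where the indices are independent of $H$ and of each other, with $P(I=i)=\rho_i/\rho$. The last identity shows that $(Y,s)$ satisfies (2). It also gives
$$Es^2=\frac{\rho^2}{1-\varepsilon}E\frac{H+1}{H+3}\le\frac{\rho^2}{1-\varepsilon}E\Big[1-\frac2{H+2}+\frac2{(H+1)(H+2)}\Big]=\rho^2\Big(1+\frac{\varepsilon^2}{1-\varepsilon}\Big).$$

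Put $\gamma=(3/\varepsilon)^{1/k}$, and choose the loads so that $P(I>i)=\gamma^{-i}$ for $i<k$. The coordinate $Y_i$ counts the occurrences of $i$ after the last larger index. So for $i<k$ its mean is at most $P(I=i)/P(I>i)=\gamma-1$. Since $EH\le3/\varepsilon$, we also have $EY_k\le\gamma$. Therefore
$$V_k-c\rho^2\le1+k\big[(3/\varepsilon)^{1/k}-1\big]+\frac{c\rho^2\varepsilon^2}{1-\varepsilon}.$$
For fixed $k$, take $\varepsilon=c^{-k/(2k+1)}$. For $V$, let $k\to\infty$ and take $\varepsilon=c^{-1/2}$. ∎

## 6 Numerical examples

The table gives the infimum of $L$ at top speed 1, from (14) and its limit.

| Load | One phase | FB, two phases | FB, three phases | Any system |
|---|---|---|---|---|
| 0.5 | 1 | 0.83 | 0.78 | 0.69 |
| 0.9 | 9 | 4.32 | 3.46 | 2.30 |
| 0.99 | 99 | 18 | 10.92 | 4.61 |

The first example in [7] has phase rates 5 and 1, with $q=0.1$. At load 0.9, the closed form given there yields $L=5.85$. Halving both the second rate and $q$ reduces this to $5.175$. That change is a step towards the separated time scales of Section 3.3. The table shows that no two-phase parameters lead below 4.32, while a third phase allows a further 20% reduction.

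For $\alpha=2$, Theorem 2 gives the following light-load energy consumption.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Leading term of $\mathcal E_K(\rho)$ | $\rho$ | $1.333\,\rho^{3/2}$ | $1.320\,\rho^{7/4}$ | $1.225\,\rho^{15/8}$ |

The gain from a second intermediate speed grows only like $\rho^{-1/4}$. This is consistent with the small gains plotted in [7], where the loads are 0.24 and above.

## 7 Conclusions

At a given load, the least cost of a speed-modulated queue with Poisson arrivals is the least cost of a record system. FB queues with widely separated phases approach that value without knowing job lengths. At light loads, every increase of the top-speed threshold changes the order of the least energy consumption. With expensive quadratic power and no threshold, every additional phase changes the order of the least excess cost.

Three questions are left open. We have not determined whether another scheduler that observes only the phases can cost less than $V_k$ on $k$-phase jobs, although it cannot cost less than $V$. Our construction for $V_k$ uses the number of jobs in each phase, and we do not know the exact infimum when the speed depends only on their total. Finally, a capacity-modulated system with $m$ unit-speed servers is a policy in our sense, with $v=m$ and $K=\infty$. The lower bound $V$ applies to it, but its sharpness there has not been established.

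## Appendix

**Proof of Lemma.** Fix $i$, and define
$$Z=\sum_{j\le i}d_jx_j,\qquad d_j=\eta^{i-j}\,\frac{\rho_j+\cdots+\rho_i}{\rho_i},\qquad d_{i+1}=0 .$$
Here $d_i=1$, and all $d_j\le1$ when $\eta$ is small. Thus $x_i\le Z\le x_1+\cdots+x_i$, and the jumps of $Z$ have size at most 1.

Arrivals occur at rate 1 and increase $Z$ by $d_1=\nu_i\sigma_i$. When a phase $j\le i$ is in service, it is completed at rate $\nu_js(x)$, and the mean change of $Z$ is $\eta d_{j+1}-d_j=-\nu_i/\nu_j$. Completions of later phases do not change $Z$. So the drift of $Z$ is
$$\nu_i\big[\sigma_i-s(x)\mathbf 1\{x_1+\cdots+x_i>0\}\big].$$

The mean absolute change at a completion of phase $j\le i$ is at most $2d_j$, and $\nu_jd_j\le\nu_i\rho/\rho_j$. Hence the sum of the transition rates, weighted by the absolute jumps of $Z$, is at most $\nu_iD$, where $D=\rho+2v\rho/\min_j\rho_j$.

Let $\theta=\min(1,(v-\rho)/(2D))$, and let $Q$ be the generator of the process. Since $e^u\le1+u+u^2$ for $|u|\le1$,
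$$Qe^{\theta Z}\le\theta\nu_ie^{\theta Z}\big[\rho+\theta D-s(x)\mathbf 1\{x_1+\cdots+x_i>0\}\big].$$
If $Z\ge M$, then $x_1+\cdots+x_i\ge M$ and the speed is $v$, so the bracket is at most $-(v-\rho)/2$. If $Z<M$, the right side is at most a constant times $\nu_i$. Consequently,
$$Qe^{\theta Z}\le\nu_i\big(D_1-D_2e^{\theta Z}\big),$$
with positive constants $D_1$ and $D_2$ that do not depend on $\eta$.

The process is irreducible and has bounded rates. Foster's criterion, applied to the sum over $i$ of the functions $e^{\theta Z}/\nu_i$, shows that it is ergodic. Integrating the last inequality over time, starting from the empty state, gives $Ee^{\theta X_i}\le Ee^{\theta Z}\le D_1/D_2$ in the steady state. ∎
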